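\documentclass[12pt,fleqn]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage[hypertexnames=false]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\E}{E}
\newcommand*{\MMS}{\mathrm{MMS}}
\DeclareMathOperator{\shiftOp}{\mathtt{shift}}
\DeclareMathOperator{\raiseOp}{\mathtt{raise}}
\DeclareMathOperator{\repairOp}{\mathtt{repair}}
\DeclareMathOperator{\trial}{\mathtt{trial}}
\DeclareMathOperator{\pricedECE}{\mathtt{pricedECE}}

\title{Envy-Cycle Elimination with Prices:\\
Ex-Ante Proportionality and Ex-Post EFX\\ for Identically Ordered Additive Goods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study lotteries over complete allocations of indivisible goods.
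When additive agents rank the goods in the same order, the Envy-Cycle-Elimination (ECE) algorithm finds an EFX allocation.
Garg and Sharma randomized it to be ex-ante proportional for two agents, and showed that natural randomizations fail for three.
We ask whether the obstacle is the algorithm or its ex-post guarantee.
We show that for any number of additive agents with a common ranking, a lottery that is ex-ante proportional, ex-post EFX, and ex-post $2/3$-MMS can be computed in polynomial time.
Our tool is a variant of ECE in which bundles carry prices.
For monotone subadditive valuations, with no assumption on rankings, it gives a lottery that is ex-ante proportional, ex-ante $1/2$-envy-free, ex-post EF1, and ex-post $1/2$-EFX.
This adds exact proportionality to the guarantees of Feldman, Mauras, Narayan, and Ponitka.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose $m$ indivisible goods are to be divided among $n$ agents.
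Ideally, the allocation would be \emph{envy-free} (EF), so that nobody prefers another agent's bundle, or at least \emph{proportional} (PROP), so that everybody gets a $1/n$ fraction of her value for all the goods.
A single desirable good already rules out both.
The standard relaxations are envy-freeness up to one good (EF1) \cite{lipton,budish}, envy-freeness up to any good (EFX) \cite{ckmpsw}, and approximations of the maximin share (MMS) \cite{budish}.

The Envy-Cycle-Elimination algorithm (ECE) of Lipton et al.\ \cite{lipton} underlies many results about these notions.
It takes the goods one at a time and adds each to a bundle that nobody envies, rotating bundles along cycles of envy to make such a bundle available.
Its output therefore has the following property:
\begin{equation}
\text{nobody envies a bundle once the last good added to it is removed.} \tag{$*$}
\end{equation}
This implies EF1.
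In an \emph{ordered} instance, where valuations are additive and all agents rank the goods alike, we can take the goods from best to worst, and then $(*)$ is exactly EFX \cite{plaut}.
Ordered instances are one of the basic classes in which EFX allocations are known to exist for every $n$.
Through a reduction of \cite{bouveret}, they also yield $2/3$-MMS \cite{barman} and Epistemic EFX \cite{cgrsv} allocations for all additive valuations.

A \emph{best-of-both-worlds} result provides a lottery that is fair in expectation (ex ante) and whose every outcome satisfies a relaxed notion (ex post).
For additive valuations, ex-ante EF is compatible with ex-post EF1 \cite{afsv}, and ex-ante PROP is compatible with ex-post $1/2$-MMS \cite{bef}.
Ex-post EFX has been harder to reach.
It is compatible with ex-ante EF for two additive agents \cite{fmnp,gs,bu}, for bi-valued additive agents \cite{bu}, and for three lexicographic agents \cite{pv}.
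For any number of lexicographic agents, it is compatible with ex-ante $9/10$-EF \cite{kavitha}.
For three additive agents, Babaioff and Frosh \cite{bf} combine ex-ante PROP with $9/10$-MMS and the weaker Epistemic EFX.

For subadditive valuations, Feldman, Mauras, Narayan, and Ponitka \cite{fmnp} randomize ECE to get ex-ante $1/2$-EF, ex-post EF1, and ex-post $1/2$-EFX.
Their ex-ante guarantee implies an $n/(2n-1)$ fraction of the proportional share.
Kavitha et al.\ \cite{kavitha} get half of the proportional share with EFX allocations that may leave some goods unallocated, and Feige \cite{feige} studies guarantees that are share-based on both sides.

Our starting point is the work of Garg and Sharma \cite{gs}.
For two additive agents, they couple two runs of ECE so that a fair coin toss between the runs is ex-ante PROP.
For three agents, they construct ordered instances on which ECE, run with all cycles resolved at every step, cannot be ex-ante PROP if the first $n$ goods are assigned without looking at the others.
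They then propose ex-ante PROP with ex-post Epistemic EFX as an open problem.

Their two results suggest a different question.
What makes ECE useful is property $(*)$, and its rule for rotating bundles is only one way of maintaining that property.
\emph{Is $(*)$ itself compatible with ex-ante proportionality for more than two agents?}

\subsection{Our Contribution}

We show that it is, for every number of agents, every order of the goods, and all monotone subadditive valuations (Theorem~\ref{thm:last}).
With a suitable start, the same method computes the following lotteries over complete allocations in polynomial time, for every $n$.
\begin{enumerate}
\item For ordered additive instances: ex-ante PROP, ex-ante $1/2$-EF, ex-post EFX, and ex-post $2/3$-MMS (Theorem~\ref{thm:ordered}).
To our knowledge, ex-ante PROP and ex-post EFX were not known to be compatible on these instances even for three agents.
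\item For monotone subadditive valuations given by value oracles: ex-ante PROP, ex-ante $1/2$-EF, ex-post EF1, and ex-post $1/2$-EFX (Theorem~\ref{thm:subadd}).
This keeps the three guarantees of \cite{fmnp} listed above and makes proportionality exact.
\end{enumerate}
If ex-ante $1/2$-EF is not required, the lotteries need only $n$ allocations, which is optimal.
The first result also answers the question of \cite{gs} on Epistemic EFX for additive goods (Corollary~\ref{cor:eefx}).

Our algorithm does not contradict the negative result of \cite{gs}.
It inspects the whole instance, and when it reassigns bundles, an agent's value may fall, though never below a threshold that protects $(*)$.

The main step is deterministic (Section~\ref{sec:priced}): we find an allocation that satisfies $(*)$ and could be made proportional by transferring money among the agents.
Duality then replaces the money by randomness (Section~\ref{sec:lottery}).
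For this second step we adapt an argument of Panchapakesan and Vaish \cite{pv}, who derive ex-ante EF lotteries from allocations that money can make envy-free.
Their hypothesis is too strong for our purposes, since they also show that it can conflict with EF1 for three submodular agents.

For the deterministic step, we keep envy-free prices on the bundles for as long as we can.
When we get stuck, we finish the allocation in $n$ different ways, one for each agent.
The completion made for agent $r$ collects enough money to make the outcome proportional for $r$.
Hence the completion that collects the most money is enough for everybody.

Each completion sets one agent aside and keeps prices on $n$ bundles for the other $n-1$.
This is inspired by the EF1 algorithm with a secretive agent of Arunachaleswaran, Barman, and Rathi \cite{abr}, which uses rent division to choose the bundle that gets the next good.
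Our price updates are those of the Hungarian method \cite{kuhn}.

\section{Preliminaries}
\label{sec:prelims}

\subsection{Instances and Allocations}

Write $[t] := \{1, \ldots, t\}$.
The set of agents is $N = [n]$, where $n \ge 2$, and the set of goods is $M = [m]$.
Agent $i$ has a valuation $v_i : 2^M \to \mathbb{R}_{\ge 0}$ with $v_i(\emptyset) = 0$.
Throughout the paper, valuations are \emph{monotone} ($v_i(S) \le v_i(T)$ for $S \subseteq T$) and \emph{subadditive} ($v_i(S \cup T) \le v_i(S) + v_i(T)$).
We write $v_i(g)$ for $v_i(\{g\})$.
A valuation is \emph{additive} if $v_i(S) = \sum_{g \in S} v_i(g)$ for all $S$.
An instance is \emph{ordered} if every $v_i$ is additive and satisfies $v_i(1) \ge \cdots \ge v_i(m)$.

An \emph{allocation} is a partition $A = (A_1, \ldots, A_n)$ of all of $M$ into possibly empty bundles, where agent $i$ receives $A_i$.
For a nonempty set $B \subseteq M$, let $B^- := B \setminus \{\max B\}$, and let $\emptyset^- := \emptyset$.

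In statements about running time, values are rational and are accessed by value queries.
Polynomial time means polynomial in $n$, $m$, and a given bound on the bit length of a value.
The existence statements hold for real values too.

\subsection{Notions of Fairness}

\begin{definition}[relaxations of envy-freeness]
An allocation $A$ is
\begin{enumerate}
\item \emph{EF1} if for all $i, j$ with $A_j \ne \emptyset$, some $g \in A_j$ satisfies $v_i(A_i) \ge v_i(A_j \setminus \{g\})$;
\item \emph{envy-free up to the last good} if $v_i(A_i) \ge v_i(A_j^-)$ for all $i, j$;
\item \emph{$\alpha$-EFX} if $v_i(A_i) \ge \alpha\, v_i(A_j \setminus \{g\})$ for all $i, j$ and all $g \in A_j$, including goods of value zero. We write EFX for $1$-EFX.
\end{enumerate}
\end{definition}

\begin{definition}[MMS]
Let $\MMS_i$ be the maximum of $\min_j v_i(X_j)$ over all allocations $X$.
An allocation $A$ is \emph{$\alpha$-MMS} if $v_i(A_i) \ge \alpha\, \MMS_i$ for all $i$.
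\end{definition}

\begin{definition}[fairness of lotteries]
A \emph{lottery} is a random allocation $A$.
It is \emph{ex-ante PROP} if $\E(v_i(A_i)) \ge v_i(M)/n$ for all $i$, and \emph{ex-ante $\alpha$-EF} if $\E(v_i(A_i)) \ge \alpha \E(v_i(A_j))$ for all $i, j$.
It has a property \emph{ex post} if all allocations in its support have that property.
\end{definition}

None of these notions changes when an agent's valuation is multiplied by a positive number.
We assume that $m > n$.
To arrange this, append dummy goods of zero marginal value at the end of the order.
Deleting them afterwards preserves all of the properties above.

\section{Envy-Cycle Elimination with Prices}
\label{sec:priced}

\subsection{States and Prices}

We keep the bundles separate from their owners, and give each agent a threshold.
An agent bids for a bundle the amount by which its value exceeds her threshold.

\begin{definition}[state]
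A \emph{state on $[t]$} is a pair $(X, u)$, where $X = (X_1, \ldots, X_n)$ is a partition of $[t]$ and $u \in \mathbb{R}_{\ge 0}^n$ is a vector of \emph{thresholds}, such that
\[ v_i(X_k^-) \le u_i \quad \text{for all } i \in N \text{ and } k \in [n]. \]
The \emph{bid} of agent $i$ for bundle $k$ and the \emph{price} of bundle $k$ are
\[ b_i(k) := v_i(X_k) - u_i, \qquad p(k) := \max\big(0,\ \max_{i \in N} b_i(k)\big). \]
The pair $(i, k)$ is \emph{tight} if $b_i(k) = p(k)$.
\end{definition}

Increasing thresholds turns a state into a state.
So does adding good $t+1$ to a bundle of price $0$.

\begin{definition}[clearing]
An \emph{assignment} is a bijection $\mu : N \to [n]$ from agents to bundles.
Its \emph{pairs} are $(i, \mu(i))$ for $i \in N$.
It is \emph{clearing} if all its pairs are tight, and \emph{$r$-clearing} if all its pairs except possibly $(r, \mu(r))$ are tight.
\end{definition}

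The role of the envy graph is played by the directed graph $G_\mu$ on the bundles that has an arc $k \to \mu(i)$ for every tight pair $(i, k)$.
Let $R(\mu, r)$ be the set of bundles reachable from $\mu(r)$ in $G_\mu$, including $\mu(r)$ itself.
Bids, prices, $G_\mu$, and $R(\mu, r)$ always refer to the current state.

We use three operations, each of which takes $O(n^2)$ steps.

\begin{lemma}[$\shiftOp$]
\label{lem:shift}
Let $\mu$ be $r$-clearing and let $\ell \in R(\mu, r)$.
There is an $r$-clearing assignment $\nu = \shiftOp(\mu, r, \ell)$ such that $\nu(r) = \ell$, and $\nu(i) = \mu(i)$ whenever $\mu(i) \notin R(\mu, r)$.
\end{lemma}
\begin{proof}
Take a simple path $\mu(r) = k_0, k_1, \ldots, k_s = \ell$ in $G_\mu$.
For each $a \in [s]$, move agent $\mu^{-1}(k_a)$ to bundle $k_{a-1}$.
The new pair is tight by the definition of the arcs.
Give bundle $\ell$ to $r$.
\end{proof}

\begin{lemma}[$\repairOp$]
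\label{lem:repair}
Let $\mu$ be $r$-clearing, let $Q := R(\mu, r)$, and let $S := \mu^{-1}(Q) \setminus \{r\}$.
For any assignment $\tau$, there is an assignment $\tau' = \repairOp(\tau, \mu, r)$ such that
\begin{enumerate}
\item every pair of $\tau'$ is tight or is a pair of $\tau$;
\item for every $i \in S$, the pair $(i, \tau'(i))$ is tight and $\tau'(i) \in Q$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $i_0 := r$ and $i_{a+1} := \mu^{-1}(\tau(i_a))$.
This is a cycle of the permutation $\mu^{-1} \circ \tau$, and the last agent before it returns to $r$ is mapped by $\tau$ to $\mu(r) \in Q$.
Hence there is a least $s \ge 0$ with $\tau(i_s) \in Q$, and $i_0, \ldots, i_s$ are distinct.
Let $I := \{i_0, \ldots, i_s\}$ and $\nu := \shiftOp(\mu, r, \tau(i_s))$.

For $a \in [s]$, we have $\mu(i_a) = \tau(i_{a-1}) \notin Q$.
Thus $I \cap S = \emptyset$ and $\nu(i_a) = \tau(i_{a-1})$.
Since also $\nu(i_0) = \tau(i_s)$, we get $\nu(I) = \tau(I)$.
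So the map $\tau'$ that equals $\tau$ on $I$ and $\nu$ elsewhere is a bijection.
Its pairs outside $I$ are tight, because $\nu$ is $r$-clearing and $r \in I$.
Finally, $\nu$ agrees with $\mu$ outside $S \cup \{r\}$, so it maps $S$ into $Q$.
\end{proof}

\begin{lemma}[$\raiseOp$]
\label{lem:raise}
Let $Q$ be a nonempty set of bundles with positive prices.
Let $S \subseteq N$ contain every agent who forms a tight pair with a bundle of $Q$.
Define
\[ \delta := \min_{k \in Q} \Big( p(k) - \max\big(\{0\} \cup \{b_i(k) : i \notin S\}\big) \Big). \]
Then $\delta > 0$.
Let $\raiseOp(Q, S)$ be the operation that adds $\delta$ to $u_i$ for every $i \in S$.
After this operation,
\begin{enumerate}
\item every formerly tight pair $(i, k)$ with $i \notin S$ or $k \in Q$ is still tight;
\item some bundle of $Q$ has price $0$ or forms a tight pair with an agent outside $S$.
\end{enumerate}
\end{lemma}
\begin{proof}
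The assumptions make every term in the minimum positive.
No bid increases, and the bids of agents outside $S$ do not change, so their tight pairs survive.
For $k \in Q$, the highest bids fall to $p(k) - \delta$.
By the choice of $\delta$, this number is nonnegative and is at least every bid from outside $S$.
Hence it is the new price, which proves the first claim.
A bundle attaining the minimum satisfies the second claim.
\end{proof}

A state with a clearing assignment $\mu$ is \emph{saturated} if from every bundle, some bundle of price $0$ is reachable in $G_\mu$.

\begin{lemma}
\label{lem:saturate}
A state with a clearing assignment $\mu$ can be made saturated by at most $n$ calls to $\raiseOp$, with $\mu$ remaining clearing.
\end{lemma}
\begin{proof}
Let $Q$ be the set of bundles from which no bundle of price $0$ is reachable, and suppose $Q \ne \emptyset$.
Prices in $Q$ are positive and no arc leaves $Q$, so Lemma~\ref{lem:raise} applies with $S := \mu^{-1}(Q)$.
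By its first claim, $\mu$ stays clearing.
A path to a bundle of price $0$ avoids $Q$, so its arcs come from agents outside $S$ and survive.
Zero prices stay zero.
Hence no bundle enters $Q$, and by the second claim, at least one bundle leaves it.
\end{proof}

\subsection{A Trial for One Agent}

Starting from a saturated state, the \emph{trial} for agent $r$ (Algorithm~\ref{algo:trial}) adds goods without ever changing $u_r$.
It stops when it finds a new clearing assignment or runs out of goods.

The trial keeps two assignments.
The first, $\mu$, is $r$-clearing and determines where the next good goes, but it may leave $r$ below her threshold.
The second, $\tau$, says who actually holds each bundle.
Its pairs need not be tight, but they satisfy the following weaker condition.

\begin{definition}[admissible pair]
During the trial for $r$, a pair $(i, k)$ is \emph{admissible} if it is tight, or if bundle $k$ has received a good during this trial and
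\begin{equation}
\label{eq:adm}
b_i(k) \ge \max(0, b_r(k)).
\end{equation}
\end{definition}

Tight pairs satisfy \eqref{eq:adm} as well, so all admissible pairs do.

\begin{algorithm}[htb]
\caption{$\trial(X, u, \mu, r)$.
\textbf{Input}: a saturated state $(X, u)$ on $[t]$ with $t < m$, its clearing assignment $\mu$, and an agent $r$.}
\label{algo:trial}
\begin{algorithmic}[1]
\State $\tau = \mu$.
\Loop
    \State\label{line:pick}Pick $\ell \in R(\mu, r)$ with $p(\ell) = 0$, and set $\mu = \shiftOp(\mu, r, \ell)$.
    \State\label{line:add}$t = t + 1$. \quad $X_\ell = X_\ell \cup \{t\}$.
    \State\label{line:tau}\textbf{if} $b_r(\ell) \ge 0$ \textbf{then} $\tau = \mu$.
    \State\label{line:finished}\textbf{if} $t = m$ \textbf{then return} $(\texttt{finished}, X, u, \tau)$.
    \While{every $k \in R(\mu, r)$ has $p(k) > \max(0, b_r(k))$}
        \State $Q = R(\mu, r)$. \quad $S = \mu^{-1}(Q) \setminus \{r\}$.
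        \State\label{line:repair}$\tau = \repairOp(\tau, \mu, r)$.
        \State\label{line:raise}$\raiseOp(Q, S)$.
    \EndWhile
    \If{$(r, k)$ is tight for some $k \in R(\mu, r)$}
        \State\label{line:cleared}\Return $(\texttt{cleared}, X, u, \shiftOp(\mu, r, k))$.
    \EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:trial}
Algorithm~\ref{algo:trial} is well defined and takes $O(mn^3)$ arithmetic operations and value queries.
It never decreases a threshold and never changes $u_r$.
It returns either
\begin{enumerate}
\item \texttt{cleared}, with a state on $[t']$ for some $t < t' < m$ and a clearing assignment; or
\item \texttt{finished}, with a state on $[m]$ and an assignment whose pairs are all admissible.
\end{enumerate}
\end{lemma}
\begin{proof}
We maintain three invariants: $(X, u)$ is a state, $\mu$ is $r$-clearing, and all pairs of $\tau$ are admissible.
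They hold initially.

\emph{Adding a good (lines \ref{line:pick}--\ref{line:tau}).}
In the first iteration, $\ell$ exists by saturation.
In a later iteration, the preceding while loop ended with some $k \in R(\mu, r)$ satisfying $p(k) = \max(0, b_r(k))$.
Since we did not return, $(r, k)$ is not tight, so $p(k) = 0$ and $\ell$ again exists.

As $p(\ell) = 0$, line~\ref{line:add} produces a state.
Only the bids for $\ell$ change, and by monotonicity they do not fall.
Since $\mu(r) = \ell$, the assignment $\mu$ stays $r$-clearing.
If now $b_r(\ell) \ge 0$, then $(r, \ell)$ is admissible, so all pairs of the new $\tau = \mu$ are admissible.
Otherwise, $\tau$ is unchanged.
The agent $j := \tau^{-1}(\ell)$ had a nonnegative bid for $\ell$ before the addition, so now $b_j(\ell) \ge 0 > b_r(\ell)$.
Thus $(j, \ell)$ is admissible, and the other pairs of $\tau$ are unaffected.

\emph{An iteration of the while loop.}
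By Lemma~\ref{lem:repair}, the pairs of $\tau$ are admissible after line~\ref{line:repair}, and each agent of $S$ forms a tight pair with her bundle under $\tau$, which lies in $Q$.
The loop condition says that prices in $Q$ are positive and that $r$ forms no tight pair with a bundle of $Q$.
Since no arc leaves $Q$, Lemma~\ref{lem:raise} applies to $Q$ and $S$.

Every pair $(i, k)$ of $\mu$ or $\tau$ has $i \notin S$ or $k \in Q$.
So the tight ones remain tight after line~\ref{line:raise}.
A pair $(i, k)$ of $\tau$ that was not tight has $i \notin S$.
As $r \notin S$ too, neither side of \eqref{eq:adm} changes for that pair.
Hence the invariants are preserved, and $u_r$ is unchanged.

\emph{Termination.}
Line~\ref{line:raise} preserves all arcs that start in $Q$, so $R(\mu, r)$ does not shrink.
By the second claim of Lemma~\ref{lem:raise}, either the while loop ends, or a bundle of $Q$ forms a tight pair with an agent outside $S \cup \{r\}$.
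In the latter case, $R(\mu, r)$ grows.
So there are at most $n$ iterations per good, each of cost $O(n^2)$.

The assignment returned in line~\ref{line:cleared} is $r$-clearing and its pair $(r, k)$ is tight, so it is clearing.
By then at least one good has been added, and good $m$ has not been added because of line~\ref{line:finished}.
The claim about \texttt{finished} is the third invariant.
\end{proof}

Whenever a trial adds a good to $X_\ell$, we have $v_i(X_\ell) \le u_i \le v_i(X_{\tau(i)})$ for all $i$ just beforehand.
So, as in ECE, each good joins an unenvied bundle, and between additions only whole bundles change hands.

\subsection{Combining the Trials}

Algorithm~\ref{algo:main} runs all $n$ trials from the same state.
If one of them finds a clearing assignment, we continue from there.
Otherwise we have $n$ complete allocations, and we choose the one in which the owners' bids have the largest sum.

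\begin{algorithm}[htb]
\caption{$\pricedECE(X, u, \mu)$.
\textbf{Input}: a state $(X, u)$ on $[t]$ with $t < m$, and a clearing assignment $\mu$.}
\label{algo:main}
\begin{algorithmic}[1]
\Loop
    \State\label{line:sat}Saturate the state using Lemma~\ref{lem:saturate}.
    \State For each $r \in N$, run $\trial(X, u, \mu, r)$ on a separate copy of $(X, u, \mu)$.
    \If{some trial returns $(\texttt{cleared}, X', u', \mu')$}
        \State $(X, u, \mu) = (X', u', \mu')$.
    \Else
        \State Let $(\texttt{finished}, X^r, u^r, \tau^r)$ be the output of the trial for $r$.
        \State Let $A^r_j = X^r_{\tau^r(j)}$ for all $r, j$, and let $P^r = \sum_{j \in N} \big(v_j(A^r_j) - u^r_j\big)$.
        \State \Return $(A^s, u^s)$, where $s$ maximizes $P^s$.
    \EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:core}
Let the valuations be monotone and subadditive.
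Given a state $(X^0, u^0)$ on $[t]$ with $t < m$ and a clearing assignment, Algorithm~\ref{algo:main} runs in polynomial time and returns an allocation $A$ and thresholds $u \ge u^0$.
The allocation arises from $X^0$ by adding the remaining goods and permuting the bundles.
With $q_i := v_i(A_i) - u_i$, the following hold for all $i, j \in N$:
\begin{enumerate}
\item[(a)] $v_i(A_j^-) \le u_i \le v_i(A_i)$;
\item[(b)] if $A_j \subseteq [t]$, then $v_i(A_j) \le u_i + q_j$;
\item[(c)] $n\, v_i(A_i) - v_i(M) \ge \sum_{k \in N} (q_i - q_k)$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:trial}, each iteration except the last increases the number of allocated goods while keeping it below $m$.
Hence there are at most $m$ iterations, and $O(m^2 n^4)$ arithmetic operations and queries in total.
Each threshold $u_i$ lies in $[0, v_i(M)]$ and is an integer combination of the initial thresholds and the polynomially many queried values.
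So all numbers have polynomial bit length.
Thresholds never decrease, and goods never leave their bundles.

The first inequality in (a) holds in every state, and the second follows from \eqref{eq:adm}.
If $A_j \subseteq [t]$, then this bundle never received a good, so its admissible pair is tight.
Its price is then $q_j$, which gives (b).

For (c), let $\bar u$ be the thresholds after the last execution of line~\ref{line:sat}, and fix an agent $i$.
In the last trial for $i$, we have $u^i_i = \bar u_i$.
Summing \eqref{eq:adm} over the pairs of $\tau^i$ and using subadditivity, we get
\[ P^i \ge \sum_{j \in N} \big( v_i(A^i_j) - \bar u_i \big) \ge v_i(M) - n \bar u_i. \]
The returned trial $s$ has $u_i = u^s_i \ge \bar u_i$ and $\sum_k q_k = P^s \ge P^i$.
Therefore,
\[ n u_i + \sum_{k \in N} q_k \ge n \bar u_i + P^i \ge v_i(M). \]
Substituting $u_i = v_i(A_i) - q_i$ gives (c).
\end{proof}

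Part (c) says that $A$ would be proportional if each agent $i$ paid $q_i$ and the proceeds were shared equally.

\section{From Prices to Lotteries}
\label{sec:lottery}

\subsection{Removing the Payments}

The next lemma adapts the reduction of \cite[Section~3]{pv}.
The use of a stationary distribution to cancel the payments is theirs.
We apply it to proportionality and approximate envy-freeness together, and make it algorithmic.

We use the ellipsoid method in the following form \cite[Chapter~6]{gls}.
Suppose a polyhedron in $\mathbb{R}^d$ is defined by inequalities of bit length at most $L$ each, and an oracle returns a violated one for any rational point outside it.
Then emptiness can be decided with a number of steps and oracle calls polynomial in $d$ and $L$.

\begin{lemma}
\label{lem:lottery}
Let $\mathcal{F}$ be a set of allocations and let $\alpha \in \{0, 1/2\}$.
Suppose that for every $w \in \mathbb{R}_{>0}^n$, there are $A \in \mathcal{F}$ and $q \in \mathbb{R}^n$ such that
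\begin{align}
w_i \big( n\, v_i(A_i) - v_i(M) \big) &\ge \sum_{j \ne i} (q_i - q_j) && \text{for all } i, \label{eq:prop} \\
w_i \big( v_i(A_i) - \alpha\, v_i(A_j) \big) &\ge \alpha (q_i - q_j) && \text{for all } i \ne j. \label{eq:ef}
\end{align}
Then there is an ex-ante PROP and ex-ante $\alpha$-EF lottery over at most $n^2$ allocations of $\mathcal{F}$.
There is also an ex-ante PROP lottery over at most $n$ allocations of $\mathcal{F}$.
If $A$ can be computed in polynomial time for rational $w$, then so can these lotteries.
\end{lemma}
\begin{proof}
For an allocation $A$, define $z(A) \in \mathbb{R}^{n \times n}$ by
\[ z_{ii}(A) := n\, v_i(A_i) - v_i(M), \qquad z_{ij}(A) := v_i(A_i) - \alpha\, v_i(A_j) \quad (i \ne j). \]
We need a lottery with $\E(z(A)) \ge 0$ in every coordinate.

Let $y \in \mathbb{R}^{n \times n}$ have positive entries, and let $c_{ij} := y_{ii} + \alpha y_{ij} > 0$ for $i \ne j$.
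The continuous-time Markov chain with rates $c_{ij}$ is irreducible.
So it has a unique stationary distribution $\pi$, which is positive and can be found by solving the linear system
\[ \sum_{j \ne i} \pi_i c_{ij} = \sum_{j \ne i} \pi_j c_{ji} \quad (i \in N), \qquad \sum_{i \in N} \pi_i = 1. \]
Apply the hypothesis with $w_i := 1/\pi_i$.
The resulting $A \in \mathcal{F}$ satisfies
\[ y \cdot z(A) \ge \sum_{i \in N} \sum_{j \ne i} \pi_i c_{ij} (q_i - q_j) = 0. \]
Hence the polyhedron
\[ K(\mathcal{F}) := \{ y : y_{ij} \ge 1 \text{ for all } i, j, \text{ and } y \cdot z(A) \le -1 \text{ for all } A \in \mathcal{F} \} \]
is empty.

For the existence claim, let $\mathcal{F}' := \mathcal{F}$.
For the algorithmic claim, the argument above is a separation oracle for $K(\mathcal{F})$.
Run the ellipsoid method with it, and let $\mathcal{F}'$ be the polynomially many allocations that it returns.
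The same run is valid for $K(\mathcal{F}')$, so $K(\mathcal{F}')$ is empty too.

Suppose the convex hull of $\{z(A) : A \in \mathcal{F}'\}$ misses the nonnegative orthant.
Then a separating hyperplane gives $y \ge 0$ with $y \cdot z(A) < 0$ for all $A \in \mathcal{F}'$.
Perturbing $y$ to be positive and scaling it up gives a point of $K(\mathcal{F}')$, a contradiction.
So the linear program
\[ \text{maximize } \eta \quad \text{subject to} \quad \sum_{A \in \mathcal{F}'} \lambda_A z_{ij}(A) \ge \eta \ \ (i, j \in N), \quad \sum_{A \in \mathcal{F}'} \lambda_A = 1, \quad \lambda \ge 0 \]
has a nonnegative optimum.
It has $|\mathcal{F}'| + 1$ variables and $n^2 + 1$ constraints besides $\lambda \ge 0$, so an optimal vertex has at most $n^2$ positive entries $\lambda_A$.
Dropping the inequalities with $i \ne j$ gives the bound $n$ in the same way.
\end{proof}

The bound $n$ cannot be lowered: if there is just one valuable good and everyone wants it, each agent must receive it with positive probability.

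We can now answer the question from the introduction.

\begin{theorem}
\label{thm:last}
For any number $n$ of agents with monotone subadditive valuations and any numbering of the goods, one can compute in polynomial time a lottery over at most $n$ allocations that is ex-ante PROP and ex-post envy-free up to the last good.
\end{theorem}
\begin{proof}
Given $w$, run Algorithm~\ref{algo:main} for the valuations $w_i v_i$, starting with empty bundles and zero thresholds.
Every assignment is clearing in that state.
By Theorem~\ref{thm:core}, the output is envy-free up to the last good and satisfies \eqref{eq:prop}.
Condition \eqref{eq:ef} is trivial for $\alpha = 0$, so Lemma~\ref{lem:lottery} applies.
\end{proof}

\subsection{Subadditive Valuations}

We get more by starting with one well-chosen good in each bundle.
A first phase of this kind is also used in \cite{fmnp}, where it is drawn at random.
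We use a maximum-weight matching.

\begin{lemma}
\label{lem:start}
After renumbering the goods, there is a state $(X^0, u^0)$ on $[n]$ with singleton bundles and a clearing assignment, such that $v_i(g) \le u^0_i$ for all $i \in N$ and $g > n$.
It can be computed in polynomial time.
For an ordered instance, no renumbering is needed.
\end{lemma}
\begin{proof}
Take a maximum-weight matching between agents and goods, with weights $v_i(g)$.
Since the weights are nonnegative and $m > n$, we may assume that every agent $i$ is matched to a good $g_i$.
Renumber the goods so that the matched ones form $[n]$.
In an ordered instance, we instead replace matched goods outside $[n]$ by unmatched goods of $[n]$, which does not decrease the weight.

An optimal dual solution consists of numbers $u^0_i \ge 0$ and $\rho_g \ge 0$ with $u^0_i + \rho_g \ge v_i(g)$ for all $i$ and $g$.
By complementary slackness, equality holds for $g = g_i$, and $\rho_g = 0$ for $g > n$.
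Let $X^0_k := \{k\}$.
Then bundle $k$ has price $\rho_k$, and the assignment $i \mapsto g_i$ is clearing.
\end{proof}

\begin{lemma}
\label{lem:oracle}
Given $w \in \mathbb{R}_{>0}^n$, apply Lemma~\ref{lem:start} and then Algorithm~\ref{algo:main} to the valuations $w_i v_i$.
The output $A$ is $1/2$-EFX and satisfies \eqref{eq:prop} and \eqref{eq:ef} with $\alpha = 1/2$ for some $q$.
In the numbering of Lemma~\ref{lem:start}, it is envy-free up to the last good, and each bundle contains exactly one good of $[n]$.
\end{lemma}
\begin{proof}
Write $\tilde v_i := w_i v_i$, and let $u$ and $q \ge 0$ be as in Theorem~\ref{thm:core}.
That theorem gives \eqref{eq:prop} and the last sentence of the lemma.

If $|A_j| \ge 2$, then $g := \max A_j$ exceeds $n$, so
\[ \tilde v_i(A_j) \le \tilde v_i(A_j^-) + \tilde v_i(g) \le u_i + u^0_i \le 2u_i \le 2\tilde v_i(A_i). \]
Singleton bundles cannot violate $1/2$-EFX, so $A$ is $1/2$-EFX.

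If $|A_j| = 1$, then $\tilde v_i(A_j) \le u_i + q_j$ by Theorem~\ref{thm:core}(b).
So in both cases, $\tilde v_i(A_j) \le 2u_i + q_j$.
Since $\tilde v_i(A_i) = u_i + q_i$, we get
\[ \tilde v_i(A_i) - \tilde v_i(A_j)/2 \ge q_i - q_j/2 \ge (q_i - q_j)/2, \]
which is \eqref{eq:ef}.
\end{proof}

\begin{theorem}
\label{thm:subadd}
For any number $n$ of agents with monotone subadditive valuations, one can compute in polynomial time a lottery over at most $n^2$ allocations that is ex-ante PROP, ex-ante $1/2$-EF, ex-post EF1, and ex-post $1/2$-EFX.
Without ex-ante $1/2$-EF, $n$ allocations suffice.
\end{theorem}
\begin{proof}
Apply Lemmas~\ref{lem:lottery} and~\ref{lem:oracle}, where $\mathcal{F}$ is the set of allocations that are both EF1 and $1/2$-EFX.
\end{proof}

\subsection{Ordered Instances}

Barman and Krishnamurthy \cite{barman} proved that ECE is $2/3$-MMS on ordered instances.
Since we reassign bundles differently, we give a direct proof of this bound from the properties that we have.

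\begin{lemma}
\label{lem:mms}
In an ordered instance, let $A$ be envy-free up to the last good, and suppose that each bundle contains exactly one good of $[n]$.
Then $A$ is EFX and $2/3$-MMS.
\end{lemma}
\begin{proof}
The last good of a bundle is a least valuable one for every agent, so $A$ is EFX.

Fix an agent $i$, and measure all values by $v_i$.
If $v_i(A_i) = 0$, then $A_i$ has no good of positive value and every other bundle has at most one, so $\MMS_i = 0$.
Otherwise, scale so that $v_i(A_i) = 1$.
Let
\[ a := v_i(n+1), \qquad d := \min\big(\max(a - 1/2,\ 0),\ 1/4\big), \qquad T := 3/2 - 2d. \]
Give a good of value $x$ the weight
\[ \varphi(x) := \begin{cases}
x & \text{if } x \le 1/2, \\
\min\big(\max(x - d,\ 1/2),\ 1 - 2d\big) & \text{if } 1/2 < x \le 1, \\
T & \text{if } x > 1.
\end{cases} \]
For $x \le 1$, we have $\varphi(x) \le \min(x, 1 - 2d)$.
If moreover $x \le a$, then $\varphi(x) \le 1/2$, because either $a \le 1/2 + d$ or $1 - 2d = 1/2$.
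We show that the total weight is less than $nT$, and that every set of value at least $3/2$ has weight at least $T$.
Together these give $\MMS_i < 3/2$.

\emph{The total weight.}
A set of value at most $1$ that contains a good of $[n]$ has weight at most $1 - d$.
This is clear if $d = 0$.
If $d > 0$, that good has value $x \ge a \ge 1/2 + d$, so $\varphi(x) \le x - d$.
In particular, $A_i$ has weight at most $1 - d < T$.

Now consider another bundle $A_j$.
If it is a singleton, its weight is at most $T$.
Otherwise, $A_j^-$ has value at most $1$ and contains a good of $[n]$, and the last good of $A_j$ has value at most $\min(a, 1)$.
If $|A_j| = 2$ or $d = 0$, the weight of $A_j$ is therefore at most $(1 - 2d) + 1/2 = T$.
If $|A_j| \ge 3$ and $d > 0$, the first good has value at least $1/2 + d$.
So the second good, and hence the last, has value at most $1/2 - d$.
The weight of $A_j$ is then at most $(1 - d) + (1/2 - d) = T$.

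\emph{Sets of value at least $3/2$.}
Let $B$ be such a set.
We may assume that all its goods have value at most $1$.
Call a good \emph{large} if its value exceeds $1/2$, and call $x - \varphi(x)$ the \emph{loss} of a good of value $x$.
Only large goods can have positive loss.
A large good has weight at least $1/2$ and loss at most $2d$, and its loss is at most $d$ unless its weight is $1 - 2d$.

If $B$ has three or more large goods, its weight is at least $3/2 \ge T$.
If it has two, and one of them has weight $1 - 2d$, its weight is at least $(1 - 2d) + 1/2 = T$.
In all other cases, the total loss is at most $2d$, so the weight is again at least $T$.
\end{proof}

\begin{theorem}
\label{thm:ordered}
For every ordered instance with additive goods and any number $n$ of agents, one can compute in polynomial time a lottery over at most $n^2$ allocations that is ex-ante PROP, ex-ante $1/2$-EF, ex-post EFX, and ex-post $2/3$-MMS.
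Without ex-ante $1/2$-EF, $n$ allocations suffice.
\end{theorem}
\begin{proof}
Rescaling the valuations keeps the instance ordered, so Lemma~\ref{lem:start} does not renumber the goods.
By Lemma~\ref{lem:mms}, the allocations produced by Lemma~\ref{lem:oracle} are EFX and $2/3$-MMS.
Now apply Lemma~\ref{lem:lottery}.
\end{proof}

\subsection{Additive Instances That Are Not Ordered}

An allocation is \emph{Epistemic EFX} if for each agent $i$, the goods outside her bundle can be redistributed among the other agents so that $i$ envies no bundle after the removal of any good that she values positively.

For an additive instance, let $\widehat v_i(j)$ be the $j$th largest of agent $i$'s values for single goods.
The valuations $\widehat v_i$ form an ordered instance with the same proportional shares and maximin shares.
The picking procedure of \cite{bouveret} converts any allocation $\widehat A$ of this instance, in polynomial time, into an allocation $A$ of the original instance with $v_i(A_i) \ge \widehat v_i(\widehat A_i)$ for all $i$.
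Moreover, if $\widehat A$ is EFX, then $A$ is Epistemic EFX (\cite{cgrsv}; see also \cite[Section~2.4]{gs}).
Applying this conversion to each allocation in Theorem~\ref{thm:ordered} gives the following.

\begin{corollary}
\label{cor:eefx}
For any number $n$ of agents with additive valuations over goods, one can compute in polynomial time a lottery over at most $n$ allocations that is ex-ante PROP, ex-post Epistemic EFX, and ex-post $2/3$-MMS.
\end{corollary}

\section{Conclusion}
\label{sec:conclusion}

The invariant of ECE, envy-freeness up to the last good, is compatible with ex-ante proportionality for any number of monotone subadditive agents.
In particular, ordered additive instances admit ex-ante PROP lotteries over complete EFX allocations.

We did not determine whether ex-ante PROP can be strengthened to ex-ante EF in Theorem~\ref{thm:ordered}.
For two agents the notions coincide, but for more agents our comparison of the trials controls only the sum of the payments.
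We also leave open whether, for additive valuations, a lottery over runs of the unmodified ECE algorithm can always be ex-ante PROP when it may depend on the whole instance.

Finally, the two-agent result of \cite{gs} extends to chores, and our proof does not.
For goods, the highest bidder for a bundle of positive price is above her threshold, so she can safely take it.
For chores, the cheapest agent for a bundle need not be EFX-satisfied by it.
It would be interesting to know whether identically ordered chores always admit an ex-ante PROP and ex-post EFX lottery.

\end{document}
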